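# How much do Bregman and Optimal Transport divergences gain over a prior? A sharp $\sqrt{\log\log p}$ factor for bounded losses

Claude

*Autonomous unpublished manuscript*

Chee and Loustau proposed to replace the Kullback-Leibler divergence in sequential PAC-Bayesian bounds by a Bregman or an optimal transport divergence. We determine, up to absolute constants, how much this can gain for worst-case regret bounds with $p$ experts, a known horizon $T$ and arbitrary losses in $[0,1]$. Bounds are compared up to an additive $\sqrt T$. For infinitely many $p$, we construct a metric cost for which the entropic transport penalty from the uniform prior certifies regret $O(\sqrt{T\log\log p})$ against a family of mixtures. When $T\ge\log p$, every bound obeying the data-processing inequality is at least of order $\sqrt T\log\log p$ on some member of this family, whatever its prior. No penalty of any kind gains more than this factor $\sqrt{\log\log p}$. Pointwise Bregman divergences gain only a constant. We also find the largest gain of transport as a function of its regularization. In particular, it is bounded without regularization and at the usual tuning.

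*Keywords:* PAC-Bayesian theory; Bregman divergence; Optimal transport; Sequential learning; Regret bounds; Lower bounds

## 1. Introduction

### 1.1. PAC-Bayesian regret bounds

A PAC-Bayesian bound holds for all mixtures of candidates at once, and charges each mixture for its divergence from a prior [1]. In the sequential version, $\mathcal G$ is a set of $p\ge2$ experts and $\mathcal P(\mathcal G)$ is the set of distributions on it. At each round $t=1,\dots,T$, a forecaster picks $\hat\rho_t\in\mathcal P(\mathcal G)$ and then observes a loss vector $\ell_t\in[0,1]^{\mathcal G}$. Its regret against a mixture $\rho$ is
$$\mathrm{Reg}_T(\rho)=\sum_{t=1}^T\langle\hat\rho_t-\rho,\ell_t\rangle .$$
A randomized forecaster is covered by taking for $\hat\rho_t$ the law of its decision.

Exponential weights with prior $\pi$ guarantee $\mathrm{Reg}_T(\rho)\le\mathcal K(\rho,\pi)/\lambda+\lambda T/8$, where $\mathcal K$ is the Kullback-Leibler divergence (see [2]). The parameter-free methods initiated in [3] improve this to the order $\sqrt{T(1+\mathcal K(\rho,\pi))}$ (see [4, 5]). Other $f$-divergences were introduced in [6]. With a root-logarithmic one, [7] obtains a bound of order
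$$\sqrt T\Big(1+\mathbb E_{g\sim\rho}\sqrt{\log_+(\rho(g)/\pi(g))}\Big),\tag{1}$$
which can be much smaller. A closely related divergence is used in [8, 9]. All these bounds see the experts only through the ratio $\rho/\pi$.

Chee and Loustau [10] proposed to leave this framework. They use Bregman divergences, and the entropic transport cost
$$\mathcal W_\alpha(\rho,\pi)=\min_\Lambda\Big\{\sum_{g,g'}C(g,g')\Lambda(g,g')+\alpha\big(H(\rho)+H(\pi)-H(\Lambda)\big)\Big\},\tag{2}$$
where $\Lambda$ ranges over the couplings of $\rho$ and $\pi$, and $H$ is the Shannon entropy. Their inequalities contain a variance term and, for transport, a remainder depending on the iterates. Once these are replaced by their worst-case values, the inequalities take the form
$$\mathrm{Reg}_T(\rho)\le\frac{\mathcal D(\rho,\pi)}{\lambda}+\Delta\qquad\text{for all }\rho .\tag{3}$$
Their aim is to put the domain knowledge in the divergence $\mathcal D$ and keep the prior simple. This raises a question: can a bound of the form (3) certify anything that a well-chosen prior cannot?

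Other transport bounds, such as [11, 12], draw their strength from a regularity condition linking the loss to the cost. No such condition is made in [10] or here. On the side of lower bounds, [13] describes the attainable trade-offs for two experts, and [7] treats quantile regret. For mixable losses, [14] shows that the Shannon entropy gives the smallest worst-case regret within a family of Bregman algorithms. General comparator-dependent bounds are studied in [15] through sequential complexities. To our knowledge, these works neither extract a prior from an arbitrary bound on mixtures, nor separate a transport penalty from all priors for unrestricted losses.

### 1.2. Main contributions

Fix $T$. A function $B:\mathcal P(\mathcal G)\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, is *attainable* if some forecaster satisfies $\mathrm{Reg}_T(\rho)\le B(\rho)$ for all $\rho$ and all loss sequences. Zero losses show that $B\ge0$. We write $\lesssim$ and $\asymp$ for comparisons up to absolute constants.

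Our benchmark is a truncated version of (1). Let
$$R_n(\rho,\mu)=1+\mathbb E_{g\sim\rho}\sqrt{\min\{n,\log_+(\rho(g)/\mu(g))\}} .$$
Up to constants and an additive $\sqrt T$, the bound $\sqrt T R_T$ is the smallest one that obeys the data-processing inequality (Lemma 2.1). We therefore define the *gain* of an attainable $B$ as
$$\gamma_T(B)=\inf_{\mu\in\mathcal P(\mathcal G)}\ \sup_{\rho\in\mathcal P(\mathcal G)}\ \frac{\sqrt T\,R_T(\rho,\mu)}{\sqrt T+B(\rho)} .\tag{4}$$
A bounded gain means that a single prior reproduces $B$ on all mixtures simultaneously.

The table gives the order of the largest gain, over sets of at most $p$ experts, when $T\ge\log p$ and $p,\tau\ge16$.

| Penalty | Largest gain |
|---|---|
| Pointwise Bregman divergence | $1$ |
| Transport with $\alpha/\lambda\le\sqrt T$, including $\alpha=0$ | $1$ |
| Transport with $\alpha/\lambda\le\tau\sqrt T$ | $\sqrt{\log\log\min\{p,\tau\}}$ |
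| Functional Bregman divergence | $\sqrt{\log\log p}$ |
| Any attainable bound | $\sqrt{\log\log p}$ |

Thus the penalty (2) can do more than any prior, and it reaches the largest gain available to any penalty. This happens already with a metric cost and the uniform prior. However, the gain is only doubly logarithmic, and it requires $\lambda/\alpha$ to be far below $1/\sqrt T$.

The limits in the table apply to every forecaster. They concern bounds that do not depend on the data. The forecaster in our example is not the proximal transport iteration of [10], about which we make no claim.

## 2. PAC-Bayesian inequalities and their converses

We first justify the benchmark. A *data-processing bound* is a quantity $\mathcal D(\rho,\pi)$, defined for pairs of distributions on every finite set, with two properties:

- $\mathcal D(\cdot,\pi)$ is attainable at horizon $T$ for every $\pi$;
- $\mathcal D(\rho Q,\pi Q)\le\mathcal D(\rho,\pi)$ for every Markov kernel $Q$ between finite sets.

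Any valid bound that is a nondecreasing function of $f$-divergences or Rényi divergences is of this type.

**Lemma 2.1.** *(i) For every prior $\pi$, the bound $3\sqrt T R_T(\cdot,\pi)$ is attainable.*

*(ii) Every data-processing bound satisfies $\sqrt T R_T(\rho,\pi)\lesssim\sqrt T+\mathcal D(\rho,\pi)$ for all $\rho,\pi$.*

All proofs are given in Section 3.

**Remark 1.** Apart from the truncation, (i) is known [7]. We include a short proof, which mixes learning rates as in [4, 5].

### 2.1. Bregman divergences

For a pointwise Bregman divergence, the right-hand side of (3) is a sum of convex functions of the coordinates of $\rho$.

**Theorem 2.2.** *Let $B(\rho)=\sum_g\varphi_g(\rho(g))$, where each $\varphi_g:[0,1]\to\mathbb R\cup\{+\infty\}$ is convex and finite on $(0,1)$. If $B$ is attainable, then $\gamma_T(B)\lesssim1$.*

**Remark 2.** The proof only uses the submodularity of the convex conjugate of $B$. It rests on the correlation gap for submodular functions [16], which we reprove in the form needed.

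### 2.2. Optimal Transport

We now describe the extremal example. Fix an integer $S\ge1$. Put $q_s=2^{4^s}$ for $1\le s\le S$, and $N=q_S$. Let $\mathbb F$ be the field with $N$ elements, and let $\Omega$ be the set of its $N(N-1)$ affine bijections $j\mapsto x+jy$. Choose sets $E_s\subset\mathbb F$ with $N/q_s$ elements. Put also $q_0=1$ and $E_0=\mathbb F$.

*The experts.* Let $\mathcal G=\Omega\times\{1,\dots,2^S\}\times\{1,\dots,8\}$, with the uniform prior $\pi$. Then $N^2\le p\le N^3$, so that $\log\log p\asymp S$ and $\log p\ge4^S$. Split $\mathcal G$ according to the second coordinate into sets $\mathcal G_0,\dots,\mathcal G_S$, with $\pi(\mathcal G_s)=2^{-s}$ for $s\ge1$ and $\pi(\mathcal G_0)=2^{-S}$.

*The mixtures.* For $j\in\mathbb F$, define the distribution
$$\rho_j(g)=\pi(g)\,q_s\,\mathbf 1\{\omega(j)\in E_s\},\qquad g=(\omega,\cdot,\cdot)\in\mathcal G_s .\tag{5}$$
Let $U$ be the linear span of the $\rho_j$, and $\mathcal F$ their convex hull. Let $P$ be the orthogonal projection of $\mathbb R^{\mathcal G}$ onto $U$.

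*The cost.* Split $\mathcal G$ into pairs $\{g,g^*\}$ whose members differ only in the third coordinate. With $(e_g)$ the standard basis, put
$$M=I-P+\sum_{\{g,g^*\}}P(g,g)\,(e_g-e_{g^*})(e_g-e_{g^*})^\top,\qquad C(g,g')=\alpha\log\frac{2}{1+M(g,g')} .\tag{6}$$

**Theorem 2.3.** *Let $S\ge1$ and $\alpha>0$. The cost (6) is a metric with nonzero values in $[\alpha/2,\alpha]$. For every $T$ and every $0<\lambda\le\alpha/(8p^5\sqrt T)$, Algorithm 1 attains*
$$B(\rho)=\frac{\mathcal W_\alpha(\rho,\pi)-\mathcal W_\alpha(\pi,\pi)}{\lambda}+8\sqrt{ST},\tag{7}$$
*and $B=8\sqrt{ST}$ on $\mathcal F$. If $T\ge4^S$, then every prior $\mu$ satisfies*
$$\max_{j}R_T(\rho_j,\mu)\ge1+S/4,\tag{8}$$
*and hence $\gamma_T(B)\ge\sqrt S/36$.*

---

**Algorithm 1** Forecaster for the extremal cost

**init.** Set $\eta=\frac12\sqrt{S/T}$ and $\psi(x)=-\int_0^x\log\log(e/y)\,dy$. For $x\in\mathcal P(\mathbb F)$ and $\rho\in\mathcal P(\mathcal G)$, let
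$$\Psi(x,\rho)=2S+\sum_j\psi(x_j)+\frac p2\Big\|\rho-\sum_jx_j\rho_j\Big\|_2^2 .$$
**repeat** for $t=1,\dots,T$: compute a minimizer $(\hat x_t,\hat\rho_t)$ of $\eta\sum_{u<t}\langle\rho,\ell_u\rangle+\Psi(x,\rho)$, play $\hat\rho_t$, and observe $\ell_t$.

---

**Remark 3.** By Lemma 2.1 and (8), any data-processing bound with any prior is at least $(cS-1)\sqrt T$ at some $\rho_j$, for an absolute $c>0$. Far from $\mathcal F$, the bound (7) is poor. This is easily repaired: exponential weights over two forecasters attain $\min\{B,3\sqrt TR_T(\cdot,\mu)\}+\sqrt T$ for any $\mu$.

**Remark 4.** The cost is designed so that the minimizers of $\mathcal W_\alpha(\cdot,\pi)$ are the solutions of a non-identifiable deconvolution problem. The link between entropic transport and deconvolution is due to [17].

**Remark 5.** A functional Bregman divergence achieves the same gain. Take $\Phi(\rho)=4p^3\|\rho-P\rho\|_2^2+\|\rho\|_2^2$, with Bregman divergence $\mathcal B_\Phi$. By (17) and (18) below, $\sqrt T\,\mathcal B_\Phi(\cdot,\pi)+8\sqrt{ST}$ is attainable. It is at most $9\sqrt{ST}$ on $\mathcal F$.

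The next theorem shows that the small value of $\lambda$ and the term $H(\rho)$ in (2) are both needed. For $\theta\in[0,1]$, put
$$\mathcal W_{\alpha,\theta}(\rho,\pi)=\mathcal W_\alpha(\rho,\pi)-\alpha(1-\theta)H(\rho).$$
The value $\theta=1$ is the choice of [10]. Up to a constant, $\theta=0$ is the regularization by $-\alpha H(\Lambda)$ used in [18].

**Theorem 2.4.** *Let $C$ be any real cost and $\pi$ any prior. Let $\alpha\ge0$, $\lambda>0$, $\theta\in[0,1]$ and $\Delta\in\mathbb R$. If $B=\mathcal W_{\alpha,\theta}(\cdot,\pi)/\lambda+\Delta$ is attainable, then*
$$\gamma_T(B)\lesssim\sqrt{\log\Big(2+\log_+\min\Big\{\frac{\alpha}{\lambda\sqrt T},\frac1{1-\theta}\Big\}\Big)} ,$$
*with the convention $1/0=+\infty$.*

### 2.3. Generic regret bounds

The last theorem assumes nothing about the form of the penalty.

**Theorem 2.5.** *Every attainable $B$ satisfies $\gamma_T(B)\lesssim\sqrt{\log(2+\min\{T,\log p\})}$.*

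Together, the last three theorems determine the gain of transport in all its parameters.

**Corollary 2.6.** *Fix $p\ge2$, $T\ge1$, $\tau\ge0$ and $\theta\in[0,1]$. Consider all attainable bounds $B=\mathcal W_{\alpha,\theta}(\cdot,\pi)/\lambda+\Delta$ on at most $p$ experts with $\alpha/\lambda\le\tau\sqrt T$. Then*
$$\sup_B\gamma_T(B)\asymp\sqrt{\log\Big(2+\min\Big\{T,\ \log p,\ \log_+\tau,\ \log\frac1{1-\theta}\Big\}\Big)} .$$

**Remark 6.** The residual in (7) is of optimal order for large $S$. If $T\ge4^S$ and (7) remains attainable with $\Delta$ in place of $8\sqrt{ST}$, for some $\lambda>0$, then (8) and Theorem 2.5 give $\sqrt T+\Delta\gtrsim\sqrt{ST}$.

**Remark 7.** The adversary for Theorem 2.5 descends a binary tree with blocks of random signs, as in [19]. Here the tree is built from a random sample of mixtures. The prior is then found by a separation argument, as in the change-of-density theorems of Banach space theory [20, 21]. A doubly logarithmic factor also occurs in that theory, for the cotype of operators on $\ell_\infty^p$ [22].

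## 3. Proofs

### 3.1. Preliminary lemmas

For nonnegative vectors $\rho,\mu$ and an integer $n\ge0$, put
$$k_n(g)=\#\{1\le j\le n:\rho(g)>32^j\mu(g)\},\qquad D_n(\rho,\mu)=\sum_{j=1}^n\frac1{\sqrt j}\sum_g\big(\rho(g)-32^j\mu(g)\big)_+ .$$
The function $D_n$ is convex and continuous in $\mu$.

The positive part above is at most $\rho(g)$. It is at least $\rho(g)/2$ for $j<k_n(g)$, and it vanishes for $j>k_n(g)$. Since $\sqrt k\le\sum_{j\le k}j^{-1/2}\le2\sqrt k$, we get
$$\frac12\sum_g\rho(g)\sqrt{(k_n(g)-1)_+}\le D_n(\rho,\mu)\le2\sum_g\rho(g)\sqrt{k_n(g)} .\tag{9}$$
On the support of $\rho$ we have $k_n\le\min\{n,\log_+(\rho/\mu)\}\le4(k_n+1)$. Hence, for $\rho\in\mathcal P(\mathcal G)$ and any nonnegative $\mu$,
$$R_n(\rho,\mu)\asymp1+\mathbb E_\rho\sqrt{k_n}\asymp1+D_n(\rho,\mu).\tag{10}$$

For $c\ge0$, the map $x\mapsto(x-c)_+$ is superadditive on $\mathbb R_+$. So if $\bar V$ is the average of $L$ copies of a random variable $V\ge0$, then
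$$\mathbb E(\bar V-c)_+\ge\mathbb E(V-Lc)_+ .\tag{11}$$

A *random mixture* is a random element $\varrho$ of $\{B<\infty\}$ taking finitely many values. We write $\bar\varrho=\mathbb E\varrho$.

**Lemma 3.1.** *Let $f(\rho,\mu)$ be real-valued, convex and continuous in $\mu\in\mathcal P(\mathcal G)$. Suppose that $\mathbb Ef(\varrho,\bar\varrho)\le\mathbb EB(\varrho)$ for every random mixture. Then some prior $\mu$ satisfies $f(\rho,\mu)\le B(\rho)$ for all $\rho$.*

*Proof.* Take a finite subset of $\{B<\infty\}$. The quantity $\mathbb E[f(\varrho,\mu)-B(\varrho)]$ is linear in the law of $\varrho$ on this subset, and convex in $\mu$. By the minimax theorem, one $\mu$ works for the whole subset. The compact sets $\{\mu:f(\rho,\mu)\le B(\rho)\}$ thus have the finite intersection property. ∎

For attainable $B$, let $B^*(z)=\sup_\rho\{\langle\rho,z\rangle-B(\rho)\}$. This function is finite, convex and nondecreasing, and $B^*(z+c\mathbf 1)=B^*(z)+c$.

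By *coin losses* we mean independent losses $\ell_t(g)$, uniform on $\{0,1\}$. We then write $Z_g=T/2-\sum_t\ell_t(g)$. Against coin losses, every forecaster has expected cumulative loss $T/2$.

**Lemma 3.2.** *(a) We have $\mathbb E(Z_g)_-\le\sqrt T/4$, and $\mathbb P(Z_g\ge\sqrt{Tk}/6)\ge32^{-k}$ for $k=1,\dots,T$.*

*(b) Let $B$ be attainable. Let $k(g)\in\{0,\dots,T\}$, $g\in\mathcal G$, be independent, with $\mathbb P(k(g)\ge j)\le32^{-j}$ for all $j\ge1$. Then $Y_g=\sqrt{Tk(g)}/6$ satisfies $\mathbb EB^*(Y)\le\sqrt T/2$.*

*Proof.* (a) The variable $2Z_g$ is a sum of $T$ random signs. The first claim follows from symmetry and the Cauchy-Schwarz inequality.

For the second, form $k$ blocks of $m=\lfloor T/k\rfloor\ge T/(2k)$ signs. The fourth moment of a block sum is at most $3m^2$. By the Paley-Zygmund inequality and symmetry, a block sum is at least $\sqrt m/2$ with probability at least $3/32$. The remaining signs have a nonnegative sum with probability at least $1/2$. All these events occur together with probability at least $32^{-k}$, and then $Z_g\ge k\sqrt m/4\ge\sqrt{Tk}/6$.

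(b) Taking expectations in $\sup_\rho\{\mathrm{Reg}_T(\rho)-B(\rho)\}\le0$ gives $\mathbb EB^*(Z)\le0$. Since $\mathbb E[Z_g\mid Z_g\le0]\ge-\sqrt T/2$, we have $\mathbb E[Z\mid Z_+]\ge Z_+-\frac12\sqrt T\mathbf 1$. Jensen's inequality then gives $\mathbb EB^*(Z_+)\le\sqrt T/2$. By (a), each $Y_g$ is stochastically dominated by $(Z_g)_+$. Both vectors have independent coordinates, so $\mathbb EB^*(Y)\le\mathbb EB^*(Z_+)$. ∎

### 3.2. Proof of Lemma 2.1

(i) Let $r_t(g)=\sum_{u\le t}(\langle\hat\rho_u,\ell_u\rangle-\ell_u(g))$. Let $\nu$ be the law of the absolute value of a centered Gaussian with variance $1/T$. Play
$$\hat\rho_t(g)\propto\pi(g)\int\tanh(\eta)\,e^{\eta r_{t-1}(g)-\eta^2(t-1)/2}\,\nu(d\eta).$$
For $|x|\le1$, we have $e^{\eta x}\le\cosh\eta+x\sinh\eta\le e^{\eta^2/2}(1+x\tanh\eta)$. Hence $\mathbb E_\pi\int e^{\eta r_t-\eta^2t/2}\,d\nu$ is nonincreasing in $t$, and so it is at most $1$.

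For $r\ge0$, completing the square gives $\int e^{\eta r-\eta^2T/2}d\nu\ge e^{r^2/(4T)}/\sqrt2$. Therefore $v=\exp((r_T)_+^2/(4T))$ satisfies $\mathbb E_\pi v\le1+\sqrt2$.

Put $u=\rho/\pi$. Since $r_T\le T$ and $r_T\le2\sqrt{T\log v}$, on the support of $\rho$ we have
$$r_T\le2\sqrt T\Big(\sqrt{\min\{T,\log_+u\}}+\sqrt{\log(1+v/u)}\Big).$$
Average under $\rho$. By Jensen's inequality, the last square root contributes at most $\sqrt{\log(2+\sqrt2)}<3/2$.

(ii) Let $A_k=\{g:k_T(g)=k\}$, where $k_T$ refers to $(\rho,\pi)$. For $k\ge1$ we have $32^k\pi(A_k)\le\rho(A_k)$. In particular, $\pi(A_0)\ge31/32$.

Build a new set with a prior $\pi'$ as follows. For each $k=1,\dots,T$, it contains a block of $32^k$ points, each of mass $\pi(A_k)$. One further point carries the remaining mass, which is nonnegative.

Select one point $y_k$ in each block. Let $Q_y$ be the kernel that sends $A_k$ to $y_k$ for $k\ge1$, and sends $A_0$ to $\pi'$ conditioned on the unselected points. These points have total mass $\pi(A_0)$, so $\pi Q_y=\pi'$. The forecaster attaining $\mathcal D(\cdot,\pi')$ therefore satisfies $\mathrm{Reg}_T(\rho Q_y)\le\mathcal D(\rho,\pi)$ for every selection $y$.

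Use coin losses, and let $y_k$ maximize $Z$ on block $k$. By Lemma 3.2(a),
$$\mathbb EZ_{y_k}\ge(1-e^{-1})\sqrt{Tk}/6-\sqrt T/4 .$$
The conditioned prior is at most $\frac{32}{31}\pi'$, so the average of $Z$ under it has expectation at least $-\sqrt T/2$. Thus $\mathcal D(\rho,\pi)\ge\frac1{10}\sqrt T\,\mathbb E_\rho\sqrt{k_T}-\sqrt T/2$, and (10) concludes. ∎

### 3.3. Proof of Theorem 2.2

Let $\varphi_g^*(y)=\sup_{0\le x\le1}\{xy-\varphi_g(x)\}$. Lagrange duality gives
$$B^*(z)=\inf_{c\in\mathbb R}\Big\{c+\sum_g\varphi_g^*(z_g-c)\Big\}.$$
The numbers $(z_g\vee z_g')-(c\vee c')$ and $(z_g\wedge z_g')-(c\wedge c')$ lie between $z_g-c$ and $z_g'-c'$, and the two pairs have the same sum. By convexity of $\varphi_g^*$, the expression in braces is submodular in $(z,c)$. Taking infima gives
$$B^*(z\vee z')+B^*(z\wedge z')\le B^*(z)+B^*(z').\tag{12}$$

Let $\varrho$ be a random mixture. Put $X_g=\sqrt{Tk_T(g)}/6$, where $k_T$ refers to $(\varrho,\bar\varrho)$. Let $Y$ be independent of $X$, with independent coordinates and the same marginals as $X$. By Markov's inequality, Lemma 3.2(b) applies to $Y$.

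Order $\mathcal G$. Write $z_{<g}$ and $z_{\le g}$ for the vector $z$ with its other coordinates set to zero. Apply (12) to $Y\vee X_{<g}$ and $Y_{<g}+X_ge_g$. Their minimum is at least $Y_{<g}$, so
$$B^*(Y\vee X_{\le g})-B^*(Y\vee X_{<g})\le B^*(Y_{<g}+X_ge_g)-B^*(Y_{<g}).$$
The vector $Y_{<g}+X_ge_g$ has the law of $Y_{\le g}$. Taking expectations and summing over $g$ gives
$$\mathbb EB^*(X)\le\mathbb EB^*(X\vee Y)\le2\,\mathbb EB^*(Y)-B^*(0)\le\sqrt T+\inf B .$$
Hence $\mathbb E\langle\varrho,X\rangle\le\sqrt T+2\,\mathbb EB(\varrho)$. By (9), $\sqrt TD_T(\varrho,\bar\varrho)\le12\langle\varrho,X\rangle$. Lemma 3.1 now provides a prior $\mu$ with $\sqrt TD_T(\cdot,\mu)\le12\sqrt T+24B$, and (10) concludes. ∎

### 3.4. Proof of Theorem 2.3

Each $\omega\in\Omega$ is a bijection, so the average of the $\rho_j$ is $\pi$. Since $E_S$ is a singleton, the restrictions of the $\rho_j$ to $\mathcal G_S$ have disjoint nonempty supports. Consequently,
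$$\pi\in\mathcal F=U\cap\mathcal P(\mathcal G).\tag{13}$$

The key estimate says that one loss vector cannot correlate with many of the $\rho_j$.

**Lemma 3.3.** *Let $\ell\in[0,1]^{\mathcal G}$ and $a_j=\langle\rho_j-\pi,\ell\rangle$. For every $x\in\mathcal P(\mathbb F)$,*
$$\sum_ja_j^2\,x_j\log(e/x_j)\le15 .\tag{14}$$

*Proof.* Write $a_j=\sum_{s=1}^S2^{-s}a_{j,s}$. Here $a_{j,s}$ is the average over $\mathcal G_s$ of $f_{j,s}\ell$, where $f_{j,s}=q_s\mathbf 1\{\omega(j)\in E_s\}-1$. It is a difference of two averages of $\ell$, so $|a_{j,s}|\le1$.

For $j\ne j'$, the pair $(\omega(j),\omega(j'))$ is uniform over pairs of distinct elements. For fixed $s$, the functions $f_{j,s}$ therefore have variance $q_s-1$ and equal covariances, and they sum to zero. Their Gram matrix has operator norm $(q_s-1)N/(N-1)\le q_s$. Hence $\sum_ja_{j,s}^2\le q_s$.

Put $b_{j,s}=\sum_{r=1}^s2^{-r}a_{j,r}$. Then $b_{j,0}=0$, $b_{j,S}=a_j$, and
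$$\sum_jb_{j,s}^2\le q_s,\qquad|a_j-b_{j,s}|\le2^{-s}.\tag{15}$$

Let $s(j)$ be the largest $s\in\{0,\dots,S\}$ with $x_j\le q_s^{-2}$. We use $a_j^2\le2(a_j-b_{j,s(j)})^2+2b_{j,s(j)}^2$.

If $s(j)=s<S$, then $\log(e/x_j)\le1+2\log q_{s+1}\le7\cdot4^s$. If $s(j)=S$, the first term vanishes. By (15), the first terms contribute at most $14$ to (14).

The function $x\log(e/x)$ increases on $[0,1]$. By (15) again, the second terms contribute at most $2\sum_{s\ge1}(1+2\log q_s)/q_s<1$. ∎

*Step 1: the regret of Algorithm 1.* On $(0,1]$ we have $\psi\le0$ and $\psi''(x)=1/(x\log(e/x))$. By convexity of $\psi$ and concavity of the logarithm,
$$\sum_j\psi(x_j)\ge N\psi(1/N)\ge-\log\Big(N\int_0^{1/N}\log(e/y)\,dy\Big)=-\log(2+\log N)\ge-2S .$$
So $\Psi\ge0$.

Consider a segment of $\mathcal P(\mathbb F)\times\mathcal P(\mathcal G)$ with direction $(v,w)$, and a loss vector $\ell$. Since $\sum_jv_j=0$,
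$$\langle w,\ell\rangle=\sum_jv_ja_j+\Big\langle w-\sum_jv_j\rho_j,\ \ell\Big\rangle .$$
Apply the Cauchy-Schwarz inequality with (14) and $\|\ell\|_2^2\le p$. At any inner point $(x,\rho)$ of the segment, this gives
$$\langle w,\ell\rangle^2\le16\Big(\sum_j\psi''(x_j)v_j^2+p\Big\|w-\sum_jv_j\rho_j\Big\|_2^2\Big).\tag{16}$$
Coordinates with $x_j=0$ have $v_j=0$ and are omitted. The bracket is the second derivative of $\Psi$ along the segment.

Let $F_t(x,\rho)=\eta\sum_{u\le t}\langle\rho,\ell_u\rangle+\Psi(x,\rho)$, and put $r=\langle\rho-\hat\rho_t,\ell_t\rangle$. By (16) and the minimality of $(\hat x_t,\hat\rho_t)$, we have $F_{t-1}(x,\rho)\ge\min F_{t-1}+r^2/32$. Since $\eta r+r^2/32\ge-8\eta^2$,
$$\min F_t\ge\min F_{t-1}+\eta\langle\hat\rho_t,\ell_t\rangle-8\eta^2 .$$
Summing over $t$ gives $\mathrm{Reg}_T(\rho)\le\min_x\Psi(x,\rho)/\eta+8\eta T$. Writing $d$ for the Euclidean distance, we obtain
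$$\mathrm{Reg}_T(\rho)\le8\sqrt{ST}+p\sqrt T\,d(\rho,\mathcal F)^2 .\tag{17}$$

Let $\delta=\|\rho-P\rho\|_2$. The vector $P\rho$ has total mass $1$, because $\mathbf 1\in U$, and its entries are at least $-\delta$. By (13), $(P\rho+p\delta\pi)/(1+p\delta)$ belongs to $\mathcal F$. Since $\|\rho-\pi\|_2\le1$,
$$d(\rho,\mathcal F)\le(1+p)\delta\le2p\delta .\tag{18}$$

*Step 2: the cost.* Vectors of $U$ do not depend on the third coordinate. Hence $P(g,g)=\max_{0\neq v\in U}v(g)^2/\|v\|_2^2\le1/8$, and so $|P(g,g')|\le1/8$ for all $g,g'$. For the same reason $e_g-e_{g^*}\perp U$, which gives $P(g,g)=P(g^*,g^*)$.

It follows that $M$ is symmetric, vanishes on $U$, and satisfies $M\succeq I-P$. Its diagonal entries equal $1$, and its other entries lie in $[-1/4,1/8]$.

Thus $C$ is symmetric and vanishes on the diagonal. Elsewhere it lies in $[\alpha\log\frac{16}9,\alpha\log\frac83]\subset[\alpha/2,\alpha]$, which implies the triangle inequality.

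Since $M\mathbf 1=0$, the matrix $Q(g,g')=(1+M(g,g'))/p$ is a Markov kernel. Let $\rho\otimes Q$ be the joint law $\rho(g)Q(g,g')$. Then (2) reads
$$\mathcal W_\alpha(\rho,\pi)=\alpha\log2+\alpha\min_\Lambda\mathcal K(\Lambda,\rho\otimes Q).$$
The second marginal of $\rho\otimes Q$ is $\rho Q=\pi+M\rho/p$. If $\rho\in\mathcal F$, then $\rho\otimes Q$ is itself a coupling of $\rho$ and $\pi$. So $\mathcal W_\alpha(\cdot,\pi)=\alpha\log2$ on $\mathcal F$, and in particular at $\pi$.

For general $\rho$, passing to second marginals and using Pinsker's inequality gives
$$\mathcal W_\alpha(\rho,\pi)-\mathcal W_\alpha(\pi,\pi)\ge\alpha\mathcal K(\pi,\rho Q)\ge\frac{\alpha\|M\rho\|_2^2}{2p^2}\ge\frac{\alpha\delta^2}{2p^2}.$$
With (17) and (18), this proves (7).

*Step 3: no prior competes.* Fix a prior $\mu$. Draw $j$ uniformly and then $g\sim\rho_j$, so that $g\sim\pi$. If $g\in\mathcal G_s$, then $\rho_j(g)=q_s\pi(g)$.

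Let $s\ge1$. By Markov's inequality, $\mu(g)>2^{s+1}\pi(g)$ has probability at most $2^{-s-1}$. So with probability at least $2^{-s-1}$, we have $g\in\mathcal G_s$ and
$$\log\frac{\rho_j(g)}{\mu(g)}\ge(4^s-s-1)\log2\ge4^{s-1}.$$
These $S$ events are disjoint. When $T\ge4^S$, each contributes at least $1/4$ to the average of $R_T(\rho_j,\mu)$ over $j$. This proves (8). Finally, $\gamma_T(B)\ge(1+S/4)/(1+8\sqrt S)\ge\sqrt S/36$. ∎

### 3.5. Proof of Theorem 2.5

The following lemma is also used for Theorem 2.4.

**Lemma 3.4.** *Let $B$ be attainable and let $1\le n\le T$ be an integer. Some prior $\mu$ satisfies, for all $\rho$,*
$$\sqrt T\,R_n(\rho,\mu)\lesssim\sqrt{\log(2+n)}\,\big(\sqrt T+B(\rho)\big).$$

*Proof.* Since $R_n\lesssim R_{\lfloor n/2\rfloor}$ and $R_0=1$, we may assume $1\le n\le T/2$. Put $h_n=\sum_{j\le n}1/j$ and $m_j=\lceil T/(2jh_n)\rceil$. Then $\sum_jm_j\le T/2+n\le T$.

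Let $\varrho$ be a random mixture, and draw a list of $2^n$ independent copies of it. The adversary plays the phases $j=n,n-1,\dots,1$, and uses zero losses afterwards. Phase $j$ starts with a list of length $2^j$ and runs as follows.

- Let $\rho^+$ and $\rho^-$ be the averages of the first and second halves of the list. Let $\sigma(g)\in\{\pm1\}$ be a sign of $\rho^+(g)-\rho^-(g)$.
- For $m_j$ rounds, play $\ell_t=(1-\xi_t\sigma)/2$ with fresh random signs $\xi_t$. Let $\Sigma_j$ be the sum of these signs.
- Let $\varepsilon_j$ be the sign of $\Sigma_j$, decided by a fair coin if $\Sigma_j=0$. Keep the half of the list indexed by $\varepsilon_j$.

The $\varepsilon_j$ are independent uniform signs, independent of the initial list and of all the $|\Sigma_j|$. The surviving mixture $\varrho^\star$ therefore has the law of $\varrho$. Given the list and the choices up to and including phase $j$, it is uniform in the half that was kept. So the conditional mean of $\varepsilon_j\langle\varrho^\star,\sigma\rangle$ at the start of phase $j$ is $\frac12\|\rho^+-\rho^-\|_1$.

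In phase $j$, the forecaster's expected loss is $m_j/2$. The loss of $\varrho^\star$ is $m_j/2-\frac12|\Sigma_j|\varepsilon_j\langle\varrho^\star,\sigma\rangle$. The phase thus contributes
$$\tfrac14\,\mathbb E|\Sigma_j|\ \mathbb E\|\rho^+-\rho^-\|_1$$
to $\mathbb E\,\mathrm{Reg}_T(\varrho^\star)$.

Hölder's inequality and $\mathbb E\Sigma_j^4\le3m_j^2$ give $\mathbb E|\Sigma_j|\ge\sqrt{m_j/3}$. The vectors $\rho^\pm$ are independent averages of $2^{j-1}$ copies of $\varrho$. By Jensen's inequality and (11),
$$\mathbb E\|\rho^+-\rho^-\|_1\ge\mathbb E\|\rho^+-\bar\varrho\|_1=2\,\mathbb E\sum_g\big(\rho^+(g)-\bar\varrho(g)\big)_+\ge2\,\mathbb E\sum_g\big(\varrho(g)-32^j\bar\varrho(g)\big)_+ .$$
Summing over the phases,
$$\mathbb EB(\varrho)\ge\mathbb E\,\mathrm{Reg}_T(\varrho^\star)\ge\tfrac15\sqrt{T/h_n}\ \mathbb ED_n(\varrho,\bar\varrho).$$
Lemma 3.1 and (10) conclude. ∎

To prove the theorem, apply the lemma with $n=\min\{T,\lceil\log p\rceil\}$. Let $\mu'$ be the average of $\mu$ and the uniform distribution. Then $\rho/\mu'\le2\min\{\rho/\mu,p\}$, so $R_T(\rho,\mu')\lesssim R_n(\rho,\mu)$. ∎

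### 3.6. Proof of Theorem 2.4

Put $\beta=\alpha/\lambda$. We consider nonnegative matrices $\Lambda$, with rows indexed by $\mathcal G$ and columns indexed by the support of $\pi$. Write $\Lambda_1$ for the vector of row sums, and define
$$J(\Lambda)=\sum_{g,g'}\Lambda\log\Lambda,\qquad\Theta(\Lambda)=\frac1\lambda\sum_{g,g'}C\Lambda+\beta J(\Lambda)-\beta\theta\sum_g\Lambda_1\log\Lambda_1 .$$
Up to an additive constant, $B(\rho)$ is the minimum of $\Theta$ over the couplings of $\rho$ and $\pi$. We use three properties of $\Theta$:

- it is a sum of functions of single rows;
- it is convex, since its nonlinear part is $\beta(1-\theta)J(\Lambda)+\beta\theta\sum\Lambda\log(\Lambda/\Lambda_1)$;
- $\Theta-\beta J$ is concave.

**Case 1: $\beta(1-\theta)\ge\sqrt T$.** Here $B$ is the sum of a finite convex function and $-\beta(1-\theta)H$. It has a minimizer $\mu$, because $\Theta$ is continuous. This minimizer has full support, since $H$ has infinite slope at the boundary. First-order optimality gives
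$$B(\rho)\ge B(\mu)+\beta(1-\theta)\mathcal K(\rho,\mu)\ge\sqrt T\,\mathcal K(\rho,\mu).$$
Moreover $\mathbb E_\rho\log_+(\rho/\mu)\le\mathcal K(\rho,\mu)+1$. Hence $R_T(\rho,\mu)\lesssim1+\mathcal K(\rho,\mu)$, and $\gamma_T(B)\lesssim1$.

**Case 2: $\beta(1-\theta)<\sqrt T$.** The minimum in the statement is then $\beta/\sqrt T$. Put $L=\lceil2+\beta/\sqrt T\rceil$. Let $\varrho$ be a random mixture and $\Lambda_\varrho$ an optimal coupling of $\varrho$ and $\pi$. We make the rows independent, and then repair the column sums at a small cost.

*Step 1: independent rows.* Independently for each $g$, let row $g$ of a matrix $\Lambda'$ be the average of $L$ independent copies of row $g$ of $\Lambda_\varrho$. By additivity over rows and convexity, $\mathbb E\Theta(\Lambda')\le\mathbb E\Theta(\Lambda_\varrho)$.

Put $A(g')=\sum_g\Lambda'(g,g')/\pi(g')$. The numbers $\Lambda_\varrho(g,g')/\pi(g')$ lie in $[0,1]$ and sum to $1$ over $g$. Therefore
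$$\mathbb EA(g')=1,\qquad\operatorname{Var}A(g')\le1/L .\tag{19}$$

*Step 2: repair.* Define the following functions of the column:
$$h=\min\{1,2/A\},\qquad b=2-\min\{A,2\},\qquad\zeta=b/\mathbb Eb .$$
Note that $\mathbb Eb\ge1$ and $\mathbb E\zeta=1$. With all products taken column by column, put
$$\Lambda^-=h\Lambda',\qquad\Lambda^+=(2-h)\Lambda',\qquad\Lambda''=\tfrac12\big(\Lambda^-+\zeta\,\mathbb E\Lambda^+\big).$$
The column sums of $\Lambda^-$ are $\pi\min\{A,2\}$, and those of $\mathbb E\Lambda^+$ are $\pi\,\mathbb Eb$. So $\Lambda''$ has column sums exactly $\pi$. It is a coupling of the distribution $\rho''=\Lambda''_1$ and $\pi$.

We bound its cost using the concavity of $\Theta-\beta J$ and the inequality $x\log x\le x(x-1)$. First,
$$\mathbb E\Theta(\zeta\,\mathbb E\Lambda^+)\le\Theta(\mathbb E\Lambda^+)+\beta\sum_{g'}\pi\,\mathbb Eb\ \mathbb E[\zeta\log\zeta]\le\mathbb E\Theta(\Lambda^+)+\frac\beta L .$$
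Here we used $\mathbb Eb\cdot\operatorname{Var}\zeta\le\operatorname{Var}b\le\operatorname{Var}A$. Second, $\Lambda'$ is the midpoint of $\Lambda^-$ and $\Lambda^+$, so
$$\frac{\Theta(\Lambda^-)+\Theta(\Lambda^+)}2\le\Theta(\Lambda')+\beta\sum_{g'}\pi A\,\frac{h\log h+(2-h)\log(2-h)}2\le\Theta(\Lambda')+\beta\sum_{g'}\pi A(1-h)^2 .$$
Since $A(1-h)^2\le(A-1)^2/2$, the last term has mean at most $\beta/(2L)$ by (19).

By convexity, these two estimates give $\mathbb E\Theta(\Lambda'')\le\mathbb E\Theta(\Lambda')+\beta/L$. As $\beta/L\le\sqrt T$, we obtain
$$\mathbb EB(\rho'')\le\mathbb EB(\varrho)+\sqrt T .\tag{20}$$

The repair also keeps a fixed share of each row. Let $A_{-g}$ be $A$ without the contribution of row $g$. It is independent of that row and has mean at most $1$. Also $A\le1+A_{-g}$, so $h\ge2/(2+A_{-g})$. Jensen's inequality gives $\mathbb E[h\mid\text{row }g]\ge2/3$. With $\rho'=\Lambda'_1$, it follows that
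$$\mathbb E[\rho''(g)\mid\text{row }g]\ge\rho'(g)/3 .\tag{21}$$

*Step 3: large ratios.* The coordinates $\rho'(g)$ are independent, with means $\bar\varrho(g)$. Put $Y_g=\sqrt{Tk_T(g)}/6$, where $k_T$ refers to $(\rho',\bar\varrho)$. By Markov's inequality, Lemma 3.2(b) applies to $Y$. Using (11), (9), (21) and (20) in turn,
$$\sqrt T\,\mathbb ED_T(\varrho,L\bar\varrho)\le\sqrt T\,\mathbb ED_T(\rho',\bar\varrho)\le12\,\mathbb E\langle\rho',Y\rangle\le36\,\mathbb E\langle\rho'',Y\rangle\le36\,\mathbb EB(\varrho)+54\sqrt T .$$
The last step also uses $\langle\rho'',Y\rangle\le B(\rho'')+B^*(Y)$. By Lemma 3.1 and (10), some prior $\mu_1$ satisfies $\sqrt TR_T(\rho,L\mu_1)\lesssim\sqrt T+B(\rho)$ for all $\rho$.

*Step 4: small ratios.* Let $\mu_2$ be given by Lemma 3.4 for $n=\min\{T,\lceil2\log L\rceil\}$, and put $\mu=(\mu_1+\mu_2)/2$. Let $x=\log_+\min\{\rho/\mu_1,\rho/\mu_2\}$, so that $\log_+(\rho/\mu)\le1+x$.

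If $x\ge2\log L$, then $x\le2\log_+(\rho/(L\mu_1))$. Otherwise, $\min\{T,x\}\le\min\{n,\log_+(\rho/\mu_2)\}$. Therefore
$$R_T(\rho,\mu)\lesssim R_T(\rho,L\mu_1)+R_n(\rho,\mu_2).$$
This gives $\gamma_T(B)\lesssim\sqrt{\log(2+\log L)}$, as claimed. ∎

### 3.7. Proof of Corollary 2.6

The upper bound follows from Theorems 2.4 and 2.5. For the lower bound, let $n$ be the minimum in the statement.

If $n<64$, take two experts, $C=0$, $\alpha=0$ and $\Delta=\sqrt T$. Exponential weights attain this bound, and its gain is at least $1/2$.

Otherwise, let $S$ be the largest integer with $4^{S+2}\le n$. Take the example of Section 2.2, with $p_S$ experts, and set $\alpha/\lambda=8p_S^5\sqrt T$. Since $p_S\le2^{3\cdot4^S}$, we have $8p_S^6\le e^n$. Hence $p_S\le p$, $T\ge4^S$ and $\alpha/\lambda\le\tau\sqrt T$. Moreover, $(\alpha/\lambda)(1-\theta)\log p_S\le\sqrt T$.

Add to (7) the term $(\alpha/\lambda)(1-\theta)(\log p_S-H(\rho))$, which lies in $[0,\sqrt T]$. The result is attainable and has the form $\mathcal W_{\alpha,\theta}(\cdot,\pi)/\lambda+\Delta$. It is at most $9\sqrt{ST}$ on $\mathcal F$. By (8), its gain is at least $\sqrt S/40\gtrsim\sqrt{\log(2+n)}$. ∎
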